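# Sharp tail conditions for the asymptotics of weighted empirical processes and $V$-statistics under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the empirical process of a linear long-memory sequence with finite variance has an expansion of a given order in a weighted sup-norm. The criterion is a single tail condition on the innovations. It replaces both the moment assumption and the smoothness assumption in the non-central limit theorem on which Beutner and Zähle base their treatment of $U$- and $V$-statistics. It applies to every doubling weight and needs no regularity of the tails. As a consequence, the relaxation to $2+2\lambda$ moments conjectured by these authors is true in one explicit parameter range and false in another. For Gini's mean difference, the number of moments required drops from more than $6$ to fewer than $8/3$.

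## 1. Introduction

Expansions of the empirical process of strongly dependent data originate in the work of Dehling and Taqqu [7] on functions of Gaussian sequences. For linear processes, Ho and Hsing [10] obtained uniform expansions of arbitrary order under four moments, and Giraitis and Surgailis [9] treated the first order under $2+\delta$ moments. Unbounded statistical functionals call for weights such as $\phi_\lambda(x):=(1+|x|)^\lambda$. For these, Wu [19] handled every order under $4+2\lambda$ moments, and Beutner, Wu and Zähle [3] the first order under $2+2\lambda$ moments. All these results on linear processes assume some smoothness of the innovation distribution. Buchsteiner [6] studies weights in the Gaussian setting, and Scheffel, Oesting and Stupfler [16] give first-order reductions at growing thresholds for smooth innovations with power tails.

Beutner and Zähle [4, Theorem 4.1] proved a weighted non-central limit theorem of arbitrary order $p$ and deduced limit theorems for $U$- and $V$-statistics from it. They assume $(4+2\lambda)\vee 2p$ moments and $p+1$ weighted square-integrable derivatives of the innovation distribution function (df). In [4, Remark 4.2(ii)] they conjecture that $2+2\lambda$ moments suffice if Appell polynomials are replaced by multilinear forms. On the other hand, Surgailis [18] showed that sums of a bounded function of Appell rank 2 or 3 can have stable limits when the innovations have power tails of index between 2 and 4. To our knowledge, the exact range of validity of the weighted expansion has remained open.

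In this article we find that range. Throughout,
$$X_t:=\sum_{k\ge0}a_k\varepsilon_{t-k},\qquad a_k\sim k^{-\beta}\ell(k),\qquad \beta\in(\tfrac12,1),\tag{1}$$
where $\ell>0$ is slowly varying and the $\varepsilon_s$ are i.i.d. with df $G$, mean $0$ and variance $1$. Nothing else is assumed about $G$. We put $a_k:=0$ for $k<0$. The df $F$ of $X_0$ is automatically infinitely differentiable (Lemma 3.3). With $\hat F_n$ the empirical df of $X_1,\dots,X_n$, define the remainder $R_{n,p}$ by
$$n\hat F_n=\sum_{j=0}^p(-1)^jY_{n,j}F^{(j)}+R_{n,p},\qquad Y_{n,j}:=\sum_{t=1}^n\ \sum_{S\subset\mathbb Z,\,|S|=j}\ \prod_{s\in S}a_{t-s}\varepsilon_s .\tag{2}$$
Set $H_j:=1-j(\beta-\frac12)$ and $\sigma_{n,j}:=n^{H_j}\ell(n)^j$. For $p(2\beta-1)<1$, the non-central limit theorem in question asserts that
$$\sigma_{n,p}^{-1}R_{n,p-1}\xrightarrow{\ \mathsf d\ }(-1)^pF^{(p)}Z_p\tag{3}$$
in the weighted sup-norm, where $Z_p$ is a Hermite random variable of order $p$.

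Theorem 4.1 gives a necessary and sufficient condition for (3). For the weight $\phi_\lambda$ and constant $\ell$ it reads
$$x^{(\lambda\vee\beta^{-1})/H_p}\ \mathbb P[|\varepsilon_0|>x]\longrightarrow0\qquad(x\to\infty).\tag{4}$$
The same theorem treats the version with Appell polynomials. Both parts rest on Theorem 3.1, which characterizes when the remainder in (2) is $o(b_n)$, for every regularly varying sequence $(b_n)$ of index in $(\frac12,1)$. It also shows that, if the condition fails, no other choice of coefficients repairs the expansion. Remainders of order $\sqrt n$ are not considered.

The proof uses the Hoeffding decomposition of the remainder with respect to the innovations. The first-order part records the effect of one large innovation and determines the criterion. The idea of isolating this part is taken from Surgailis [18]; a competition between extremes and Hermite limits also appears in Sly and Heyde [17]. We bound the first-order part without logarithmic loss by integrating by parts in the innovation. At each level $u$, the other parts are smaller by a power of the admissible number of exceedances of $u$.

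Section 2 introduces the function in terms of which the criterion is stated. Section 3 contains the theorem on the remainder and its proof. In Section 4 we derive the non-central limit theorem, decide the conjecture, and turn to $U$- and $V$-statistics.

## 2. The notion of the cluster function

A *weight function* is an even continuous function $\phi:\mathbb R\to[1,\infty)$ that is non-decreasing on $[0,\infty)$ and satisfies $\sup_x\phi(2x)/\phi(x)<\infty$. We write $\|f\|_\phi:=\sup_x\phi(x)|f(x)|$, $\langle x\rangle:=|x|\vee1$ and $\omega(w):=w\wedge w^2$. Constants $C$ may change from line to line. They depend only on the model, on $\phi$, on the sequence $(b_n)$ below, and on fixed parameters.

For $w\ge0$ and $e\in\mathbb R$ define
$$N(w):=\#\{k\ge0:|a_k|w\ge1\},\qquad \Psi(e):=\sup_{x\ge1}\phi(x)N(|e|/x).\tag{5}$$
An innovation of size $e$ shifts $N(|e|/x)$ observations by at least $x$. Thus $\Psi(e)$ is the largest weighted size of the cluster it creates, and we call $\Psi$ the *cluster function*.

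Let $a^*:=\max_k|a_k|$. The function $N$ vanishes exactly on $[0,1/a^*)$, varies regularly with index $1/\beta$, and satisfies $N(1/|a_k|)\sim k$; see Bingham, Goldie and Teugels [5, Theorem 1.5.12]. Potter's bounds [5, Theorem 1.5.6] give, for every $\delta>0$,
$$C^{-1}c^{1/\beta-\delta}N(w)\le N(cw)\le Cc^{1/\beta+\delta}(1+N(w))\qquad(c\ge1,\ w\ge0).\tag{6}$$
Moreover,
$$k\le CN(w)\qquad\text{whenever }|a_k|w\ge1.\tag{7}$$

**Lemma 2.1.** *The following assertions hold.*

(i) *$\Psi$ is non-decreasing on $[0,\infty)$. For $u\ge0$, $c\ge1$ and every $\delta>0$,*
$$N(u)\le\Psi(u),\qquad \phi(u)+\Psi(2u)\le C(1+\Psi(u)),\qquad \Psi(cu)\ge C^{-1}c^{1/\beta-\delta}\Psi(u).$$

(ii) *If $1\le\nu<1/\beta$, then $\sum_k\omega(|a_k|w)^\nu\le C(1+N(w))$ for all $w\ge0$.*

*Proof.* (i) Monotonicity and the first inequality are clear, and the last inequality follows from (6). For $u\ge1/a^*$, the choice $x=a^*u$ gives $\Psi(u)\ge\phi(a^*u)\ge\phi(u)/C$. Finally,
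$$\Psi(2u)=\sup_{x\ge1/2}\phi(2x)N(u/x)\le C\Psi(u)+\phi(2)N(2u).$$

(ii) The sum is at most $\sum_{i\in\mathbb Z}\omega(2^{i+1})^\nu N(2^{-i}w)$. Now use (6) and $\nu<1/\beta<2\nu$. ∎

**Example 2.2 (Power weights).** Let $\phi=\phi_\lambda$ and $\lambda^*:=\lambda\vee\beta^{-1}$. Only $x\le a^*|e|$ contributes in (5), so $\Psi(e)=|e|^{\lambda^*+o(1)}$ as $|e|\to\infty$. For $p(2\beta-1)<1$, consider the condition
$$n\,\mathbb P[\Psi(\varepsilon_0)>\sigma_{n,p}]\longrightarrow0.\tag{T$_p$}$$
It holds if $\varepsilon_0$ has a moment of some order above $\lambda^*/H_p$, and it implies that all moments of order below $\lambda^*/H_p$ are finite. If $\ell$ is constant, then $\Psi(e)\asymp|e|^{\lambda^*}$ and (T$_p$) is equivalent to (4).

Table 1 compares these exponents with the earlier ones. Since $H_p>\frac12$, we always have $\lambda^*/H_p<4\vee2\lambda$.

*Table 1. Assumptions on the innovations for the weight $\phi_\lambda$, in addition to finite variance.*

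| Result | Scope | Moment exponent | Smoothness |
|---|---|---|---|
| Ho and Hsing [10] | $\lambda=0$ | $4$ | required |
| Wu [19] | all $p,\lambda$ | $4+2\lambda$ | required |
| Beutner, Wu and Zähle [3] | $p=1$ | $2+2\lambda$ | required |
| Beutner and Zähle [4] | Appell version | $(4+2\lambda)\vee2p$ | required |
| Theorem 4.1(i) | all $p,\lambda$ | $\lambda^*/H_p$ (critical) | none |
| Theorem 4.1(ii) | Appell version | $(\lambda^*\vee(p-1))/H_p$ (critical if all $a_k\ge0$) | none |

## 3. Expansion (2): The criterion and its proof

### 3.1. The criterion

**Theorem 3.1.** *Let $\phi$ be a weight function, let $p\in\mathbb N_0$, and assume that:*

(a) *$(b_n)$ is a positive regularly varying sequence of index $\theta\in(\frac12,1)$,*

(b) *$H_{p+1}<\theta$.*

*Then the following assertions are equivalent:*

(i) *$n\,\mathbb P[\Psi(\varepsilon_0)>b_n]\to0$.*

(ii) *$\mathbb E\|R_{n,p}\|_\phi=o(b_n)$.*

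(iii) *There are $m\in\mathbb N$ and real random variables $c_{n,1},\dots,c_{n,m}$ such that*
$$\Big\|n(\hat F_n-F)-\sum_{j=1}^mc_{n,j}F^{(j)}\Big\|_\phi=o_{\mathbb P}(b_n).$$

*If the sequence in (i) is merely bounded, then $\mathbb E\|R_{n,p}\|_\phi=O(b_n)$.*

We refer to assertion (i) as **(T)**, and to boundedness of the sequence in (i) as **(B)**. Clearly (ii) implies (iii). The rest of the theorem is proved in Sections 3.4 and 3.5.

Fix an integer $d>p$ with $(d-1)(2\beta-1)>1$. When (iii) is assumed, take also $d>m$. Put $\rho(h):=\sum_k|a_ka_{k+h}|$. By orthogonality, $\mathbb EY_{n,j}^2\le\sum_{t,t'=1}^n\rho(t-t')^j$. Hence (1) gives, for every $\delta>0$ and $j\ge1$,
$$\rho(h)\le C\langle h\rangle^{1-2\beta+\delta},\qquad \|Y_{n,j}\|_2\le Cn^{(H_j\vee\frac12)+\delta}.\tag{8}$$

### 3.2. Tails and smoothness

Let $b^\leftarrow(y):=\min\{n\in\mathbb N:b_n\ge y\}$, and set
$$\tau(u):=1/b^\leftarrow(\Psi(u)),\qquad n_u:=n\tau(u)\qquad(u\ge0).$$
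The function $\tau$ is non-increasing with values in $(0,1]$. Let $\mathbb U:=\{1,2,4,\dots\}$ and $J_u:=\{x:u\le\langle x\rangle\le2u\}$. The sets $J_u$, $u\in\mathbb U$, cover $\mathbb R$.

Let $(\varepsilon_s')$ be an independent copy of $(\varepsilon_s)$, and put $z_s:=1+|\varepsilon_s|+|\varepsilon_s'|$. For $I\subset\mathbb N_0$, let $F_I$ be the df of $X^I:=\sum_{k\in I}a_k\varepsilon_{-k}$.

**Lemma 3.2.** *Let $1/\beta<\alpha<1/(\beta\theta)$ and $\delta>0$.*

(i) *$\tau(u)\le C\tau(2u)$ for $u\ge0$, and $\tau(cu)\le Cc^{-\alpha}\tau(u)$ for $c,u\ge1$.*

(ii) *$\phi(u)+\Psi(u)\le Cb_n(n_u^{-\theta-\delta}\vee n_u^{-\theta+\delta})$. In particular, $(\phi+\Psi)\tau$ is bounded.*

(iii) *$\sum_{u\in\mathbb U}(n_u\wedge n_u^{-1})^\delta\le C$. If $\kappa_u\to0$ as $u\to\infty$, then $\sum_{u\in\mathbb U}\kappa_u(n_u\wedge n_u^{-1})^\delta\to0$ as $n\to\infty$.*

(iv) *Under (B), for fixed $c>0$ and $1\le s<1/\theta$, and all $u\ge1$,*
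$$\mathbb P[z_0\ge u]+\sup_I\mathbb P[|X^I|\ge u]\le C\tau(u),$$
$$\mathbb P[|a_k|z_0\ge cu]\le C|a_k|^\alpha\tau(u),\qquad \mathbb E[N(cz_0/u)^s]\le C\tau(u).$$
*Under (T), the left-hand side of the first inequality is $o(\tau(u))$.*

*Proof.* The function $b^\leftarrow$ is non-decreasing and regularly varying of index $1/\theta$. So (i) follows from Lemma 2.1(i) and Potter's bounds. With $m:=1/\tau(u)$ we have $\phi(u)+\Psi(u)\le Cb_m$, and Potter's bounds for $b_m/b_n$ give (ii). The last claim in (ii) is the case $n=1$.

By (i), $n_{2^iu}\le C2^{-i}n_u$ for $u\in\mathbb U$. Splitting the sum in (iii) at the first $u$ with $n_u\le1$ therefore leaves two geometric series. The second claim in (iii) follows because $n_u\to\infty$ for each fixed $u$.

For (iv), if $m=1/\tau(u)\ge2$, then
$$\mathbb P[|\varepsilon_0|\ge u]\le\mathbb P[\Psi(\varepsilon_0)>b_{m-1}]\le C\tau(u).$$
Together with (i), this gives the bounds for $z_0$ and $|a_k|z_0$.

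The inequality of Fuk and Nagaev [8] states that independent centered variables $\xi_k$ of total variance at most $B$ satisfy, for every $q>0$,
$$\mathbb P\Big[\Big|\sum_k\xi_k\Big|>u\Big]\le\sum_k\mathbb P[|\xi_k|\ge u/q]+2(\mathrm eqB/u^2)^q.$$
By (i), we can choose $q$ with $u^{-2q}=o(\tau(u))$. Since $\sum_k|a_k|^\alpha<\infty$, the bound for $X^I$ follows. Under (T), each of these estimates gains a factor $o(1)$, uniformly in $k$.

Finally, $N(cz_0/u)=0$ unless $z_0\ge u/(ca^*)$. Splitting this range dyadically and using (6) and (i), we obtain
$$\mathbb E[N(cz_0/u)^s]\le C\tau(u)\sum_{i\ge0}2^{is(1/\beta+\delta')-i\alpha'}$$
for any $\delta'>0$ and $\alpha'<1/(\beta\theta)$. These can be chosen so that the series converges. ∎

The df of a finite part of (1) may be discrete, so we smooth it in the manner of Esseen. Choose $c_0>0$ with $|\mathbb E\mathrm e^{\mathrm i\xi\varepsilon_0}|\le \mathrm e^{-\xi^2/4}$ for $|\xi|\le c_0$, and put
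$$\bar a_m:=c_0^{-1}\sup_{k\ge\lfloor m/2\rfloor}|a_k|.$$
Let $V:=V_1+V_2$, where $V_1,V_2$ are i.i.d., independent of the innovations, have all moments, and have a characteristic function vanishing outside $[-1,1]$. Let $\tilde F_m$ be the df of $X^{[0,m)}+\bar a_mV$. Denote by $\mathcal K$ the family consisting of all $\tilde F_m$, $m\ge0$, and all $F_I$ with $|\mathbb N_0\setminus I|\le d$.

**Lemma 3.3.** *Every $K\in\mathcal K$ is infinitely differentiable, and $\sup_{K\in\mathcal K}\|K^{(i)}\|_\infty<\infty$ for each $i$. Under (B), the following hold for fixed $i\ge1$ and all $\langle x\rangle\ge u\ge1$ and $y\in\mathbb R$:*

(i) *$|K^{(i)}(x-y)|\le C(\tau(u)+\mathbf 1\{|y|>u/2\})$ for all $K\in\mathcal K$.*

(ii) *$|(F_{[0,m)}-\tilde F_m)(x-y)|\le C\bar a_m(\tau(u)+\mathbf 1\{|y|>u/2\})$.*

(iii) *If $|\mathbb N_0\setminus I|\le d$, $\max_{k\notin I}|a_k|\le w\le u/(2d)$ and $|y|\le dw$, then*
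$$|F_I^{(i)}(x-y)-F^{(i)}(x)|\le C\tau(u)(w\wedge1).$$

*Proof.* Split a variable with df $K$ into two independent halves, formed by the even and the odd lags. If $K=\tilde F_m$, add $\bar a_mV_1$ to one half and $\bar a_mV_2$ to the other.

Let $k_\xi$ be the least index with $|a_k\xi|\le c_0$ for all $k\ge k_\xi$. For large $|\xi|$, (1) implies $k_\xi\ge|\xi|$ and $c_0/3\le|a_k\xi|\le c_0$ for $k_\xi\le k<2k_\xi$. If $K=F_I$, each half contains at least $k_\xi/2-d-1$ of these lags. If $K=\tilde F_m$ and $|\xi|\le1/\bar a_m$, then $2k_\xi\le m$ and the same is true. If $K=\tilde F_m$ and $|\xi|>1/\bar a_m$, both characteristic functions vanish at $\xi$.

In all cases, the characteristic functions of the halves are bounded by $C\mathrm e^{-|\xi|/C}$. So the halves have smooth densities $f_1,f_2$ whose derivatives are bounded uniformly in $K$. This proves the first claim.

(i) Let $\chi$ be smooth with $\mathbf 1_{[-1/4,1/4]}\le\chi\le\mathbf 1_{[-1/2,1/2]}$. For fixed $|x|\ge1$, put $\chi_x:=\chi(\cdot/x)$ and write
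$$K'=(f_1\chi_x)*f_2+(f_1(1-\chi_x))*f_2.$$
Differentiate the first factor in the first convolution and the second factor in the second. By Lemma 3.2(i), (iv) and the moments of $V_1$,
$$|K^{(i)}(x)|\le C\int_{|y|\ge|x|/4}(f_1+f_2)(y)\,\mathrm dy\le C\tau(|x|).$$
The bound $C\tau(|x|)$ is trivial for $|x|<1$. Lemma 3.2(i) now gives (i).

(ii) By Lemma 3.2(i), $\tau(|y|)\le C(1+|x-y|)^\Lambda\tau(|x|)$ for some $\Lambda$ and all $x,y$. Choose $c_1$ with $\mathbb P[|V|\le c_1]\ge\frac12$. For $l\ge0$ and any $x$, the bound on $\tilde F_m'$ yields
$$\mathbb P[|X^{[0,m)}-x|\le\bar a_ml]\le2\,\mathbb P[|X^{[0,m)}+\bar a_mV-x|\le\bar a_m(l+c_1)]\le C\bar a_m(1+l)^{\Lambda+1}\tau(|x|).$$
Integrating $l$ against the law of $|V|$ gives $|(F_{[0,m)}-\tilde F_m)(x)|\le C\bar a_m\tau(|x|)$, which implies (ii).

(iii) The bound $C\tau(u)$ follows from (i). By (i) and the mean value theorem, for all $y'$,
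$$|F_I^{(i)}(x-y')-F_I^{(i)}(x)|\le C\tau(u)|y'|+C\mathbf 1\{|y'|>u/2\}.$$
Apply this with $y'=y$, and with $y'=X^{\mathbb N_0\setminus I}$ in the identity $F^{(i)}(x)=\mathbb EF_I^{(i)}(x-X^{\mathbb N_0\setminus I})$. Lemma 3.2(iv) gives $\mathbb P[|X^{\mathbb N_0\setminus I}|>u/2]\le C\tau(u)w$, and the bound $C\tau(u)w$ follows. ∎

### 3.3. The Hoeffding decomposition of the remainder

Let $W$ be a square-integrable function of the innovations with values in $\mathbb R^L$. Write $|\cdot|$ for the maximum norm, $\|W\|_r:=(\mathbb E|W|^r)^{1/r}$ and $\mathsf L:=1+\log L$. Let $\mathbb E_s$ integrate out $\varepsilon_s$, and let $\vartheta_s$ interchange $\varepsilon_s$ and $\varepsilon_s'$. For finite $S\subset\mathbb Z$ put
$$D_S:=\prod_{s\in S}(\mathrm{id}-\mathbb E_s),\qquad\Delta_S:=\prod_{s\in S}(\mathrm{id}-\vartheta_s),\qquad W_S:=D_S\,\mathbb E[W\mid\varepsilon_s,\,s\in S].$$
The Hoeffding decomposition $W=\sum_SW_S$ is orthogonal in each coordinate. Set $\Pi_jW:=\sum_{|S|=j}W_S$ and $\Pi_{\ge j}:=\sum_{i\ge j}\Pi_i$. Note that $\Delta_SD_SW=\Delta_SW$ and $\mathbb E[\Delta_SW\mid(\varepsilon_s)]=D_SW$.

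The next lemma collects inequalities of a known type. Part (iii) is a variant of Pisier's logarithmic bound for the Rademacher projection; see [14].

**Lemma 3.4.** *Let $j\le d$ and $1\le r\le2$. The following hold with $C$ depending only on $d$:*

(i) *$\|\sum_iM_i\|_2^2\le C\mathsf L\sum_i\|M_i\|_2^2$ for $\mathbb R^L$-valued martingale differences $M_i$.*

(ii) *$\|\Pi_{\ge j}W\|_2^2\le C\mathsf L^j\sum_{|S|=j}\|D_SW\|_2^2$.*

(iii) *$\|\Pi_{\ge j}W\|_2\le C\mathsf L^{2j}\|W\|_2$.*

(iv) *$\|\Pi_jW\|_r\le C\mathsf L^{j/2}\big\|(\sum_{|S|=j}|\Delta_SW_S|^2)^{1/2}\big\|_r$. Here integrability of $W$ suffices if $W$ depends on finitely many innovations.*

*Proof.* For the $\ell^q$-norm with $q\ge2$, (i) holds with $q-1$ in place of $C\mathsf L$; see Pinelis [13, Section 2]. Take $q=2\vee\log L$. For the other parts, martingale convergence allows us to assume that $W$ depends on finitely many innovations.

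(ii) The case $j=0$ is trivial. Let $M_s:=D_{\{s\}}\mathbb E[W\mid\varepsilon_v,\,v\le s]$. Grouping the sets $S$ by their largest element gives $\Pi_{\ge j}W=\sum_s\Pi^{<s}_{\ge j-1}M_s$, where $\Pi^{<s}_{\ge j-1}$ acts only on the variables $\varepsilon_v$, $v<s$. The summands are martingale differences. Apply (i), then the induction hypothesis conditionally on $\varepsilon_s$, and then Jensen's inequality.

(iii) For $t\in[0,1]$, the operator $\sum_it^i\Pi_i=\prod_s(t\,\mathrm{id}+(1-t)\mathbb E_s)$ is a contraction for $\|\cdot\|_2$. Let $J:=d+\lceil\log_2L\rceil$. For $t\le\frac12$, coordinatewise orthogonality gives
$$\Big\|\sum_{i>J}t^i\Pi_iW\Big\|_2^2\le4^{-J}L\|W\|_2^2\le\|W\|_2^2.$$
Thus the polynomial $\sum_{i\le J}t^i\Pi_iW$ has norm at most $2\|W\|_2$ on $[0,\frac12]$. Markov's inequality says that $\sup|P'|\le4J^2\sup|P|$ on this interval for polynomials $P$ of degree at most $J$. It extends to normed spaces by duality. Hence $\|\Pi_iW\|_2\le2(4J^2)^i\|W\|_2$ for $i<j$, and (iii) follows.

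(iv) By Jensen's inequality, $\|\Pi_jW\|_r\le\|\sum_{|S|=j}\Delta_SW_S\|_r$. The swap $\vartheta_s$ changes the sign of $\Delta_SW_S$ if $s\in S$ and fixes it otherwise. So the last sum has the law of $\sum_{|S|=j}(\prod_{s\in S}\xi_s)\Delta_SW_S$, with independent random signs $\xi_s$. Condition on $(\varepsilon_s),(\varepsilon_s')$ and apply (ii) to the signs. ∎

For the rest of this subsection we assume (B). Write $R_n:=R_{n,d-1}$. For each $x$, almost surely,
$$R_n(x)=\sum_{j=1}^{d-1}Q_{n,j}(x)+T_n(x),\qquad Q_{n,j}(x):=\sum_{|S|=j}\sum_{t=1}^nh_{t,S}(x),\qquad T_n(x):=\Pi_{\ge d}\,n\hat F_n(x).\tag{9}$$
Here $Q_{n,j}=\Pi_jR_n$ and, with $j=|S|$ and $I=\mathbb N_0\setminus(t-S)$,
$$h_{t,S}(x):=D_SF_I\Big(x-\sum_{s\in S}a_{t-s}\varepsilon_s\Big)-(-1)^jF^{(j)}(x)\prod_{s\in S}a_{t-s}\varepsilon_s.$$
Put $\psi_u(w):=\tau(u)\omega(w)+\mathbf 1\{w>u/(2d)\}$. By Lemma 2.1(ii), for $1\le\nu<1/\beta$,
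$$\sum_k\psi_u(|a_k|w)^\nu\le C\tau(u)^\nu(1+N(w))+CN(2dw/u).\tag{10}$$

In the next two lemmas, $u\ge1$ and $\Gamma$ is a set of $L$ points with $\langle x\rangle\ge u$ for all $x\in\Gamma$. Functions are restricted to $\Gamma$ and regarded as elements of $\mathbb R^L$.

**Lemma 3.5.** *There is $r\in(1/\theta,2)$ such that $\|Q_{n,j}\|_r\le C\mathsf L^dn_u^{1/r}$ for $2\le j<d$.*

*Proof.* We have
$$\Delta_Sh_{t,S}(x)=(-1)^j\int\Big[F_I^{(j)}\Big(x-\sum_{s\in S}y_s\Big)-F^{(j)}(x)\Big]\prod_{s\in S}\mathrm dy_s,$$
where $y_s$ runs from $a_{t-s}\varepsilon_s'$ to $a_{t-s}\varepsilon_s$. Let $w_s:=|a_{t-s}|z_s$, and let $w_v$ be the largest of these numbers.

If $w_v\le u/(2d)$, the integrand is bounded by $C\tau(u)(w_v\wedge1)$, by Lemma 3.3(iii). Otherwise we integrate the first term over $y_v$ and use that $F_I^{(j-1)}$ is bounded. For the second term we then use $|F^{(j)}(x)|\le C\tau(u)$ and $w_v\le2d\,\omega(w_v)$. In both cases,
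$$|\Delta_Sh_{t,S}|\le C\sum_{v\in S}\psi_u(|a_{t-v}|z_v)\prod_{s\in S\setminus\{v\}}|a_{t-s}|z_s.\tag{11}$$

By Lemma 3.4(iv), it remains to show $\mathbb E(\sum_v\Xi_v)^{r/2}\le Cn_u$, where
$$\Xi_v:=\sum_{|S'|=j-1,\ v\notin S'}\Big(\sum_{t=1}^n\psi_u(|a_{t-v}|z_v)\prod_{s\in S'}|a_{t-s}|z_s\Big)^2.$$
By (8), we can choose $\nu\in(1,\beta^{-1}\wedge\theta^{-1})$ so close to $1$ that $\rho\in\ell^{\nu/(2\nu-2)}(\mathbb Z)$. Take $r$ with $1/\theta<r<2\wedge(\nu/\theta)$. Then $r>\nu$. Since $j\ge2$ and $\rho$ is bounded, independence and Young's convolution inequality give
$$\mathbb E[\Xi_v\mid z_v]\le C\sum_{t,t'=1}^n\psi_u(|a_{t-v}|z_v)\psi_u(|a_{t'-v}|z_v)\rho(t-t')\le C\Big(\sum_{t=1}^n\psi_u(|a_{t-v}|z_v)^\nu\Big)^{2/\nu}.$$
The function $y\mapsto y^{r/2}$ is subadditive and concave, so
$$\mathbb E\Big(\sum_v\Xi_v\Big)^{r/2}\le C\,\mathbb E\sum_v\Big(\sum_{t=1}^n\psi_u(|a_{t-v}|z_0)^\nu\Big)^{r/\nu}\le Cn\,\mathbb E\Big(\sum_k\psi_u(|a_k|z_0)^\nu\Big)^{r/\nu}.$$
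For the last step, note that each inner sum is at most the full sum over $k$, and that the inner sums add up to $n$ times the full sum. Since $r/\nu<1/\theta$, (10) and Lemma 3.2(iv) bound the right-hand side by $Cn\tau(u)$. ∎

**Lemma 3.6.** *We have $\|T_n\|_2\le C\mathsf L^{2d+1}n_u^{1/2}$.*

*Proof.* Let $W_t:=\Pi_{\ge d}\mathbf 1\{X_t\le\cdot\}$ and $\mathcal F_s:=\sigma(\varepsilon_v:v\le s)$. We first show that, for some $\delta>0$ and all $m\ge0$,
$$\|\mathbb E[W_t\mid\mathcal F_{t-m}]\|_2\le C\mathsf L^{2d}\tau(u)^{1/2}(1+m)^{-1/2-\delta}.\tag{12}$$
The conditional expectation equals $\Pi_{\ge d}F_{[0,m)}(\cdot-\bar X)$, where $\bar X:=\sum_{k\ge m}a_k\varepsilon_{t-k}$. By Lemmas 3.3(ii), 3.2(iv) and 3.4(iii), replacing $F_{[0,m)}$ by $\tilde F_m$ causes an error of norm at most $C\mathsf L^{2d}\bar a_m\tau(u)^{1/2}$. This is admissible because $\beta>\frac12$.

Now let $S\subset(-\infty,t-m]$ have $d$ elements. Put $w_s:=|a_{t-s}|z_s$ and $\bar X_S:=\bar X-\sum_{s\in S}a_{t-s}\varepsilon_s$. Write $\Delta_S\tilde F_m(\cdot-\bar X)$ as a $d$-fold integral, as in the preceding proof. If all $w_s\le u/(4d)$, use Lemma 3.3(i). Otherwise integrate first over a variable $y_v$ with $w_v>u/(4d)$. This gives
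$$|\Delta_S\tilde F_m(\cdot-\bar X)|\le C\big(\tau(u)+\mathbf 1\{|\bar X_S|>\tfrac u4\}\big)\prod_{s\in S}w_s+C\sum_{v\in S}\mathbf 1\{w_v>\tfrac u{4d}\}\prod_{s\in S\setminus\{v\}}w_s.$$
Independence and Lemma 3.2(iv) yield
$$\sum_{|S|=d}\|D_S\tilde F_m(\cdot-\bar X)\|_2^2\le C\tau(u)\Big(\sum_k(a_k^2+|a_k|^\alpha)\Big)\Big(\sum_{k\ge m}a_k^2\Big)^{d-1}.$$
Since $(d-1)(2\beta-1)>1$, Lemma 3.4(ii) proves (12).

We conclude by a dyadic decomposition of the past, in the spirit of Maxwell and Woodroofe [12]. With $m_i:=2^i-1$, write $W_t=\sum_{i\ge0}M_{t,i}$, where
$$M_{t,i}:=\mathbb E[W_t\mid\mathcal F_{t-m_i}]-\mathbb E[W_t\mid\mathcal F_{t-m_{i+1}}].$$
Along each residue class of $t$ modulo $2^i$, the $M_{t,i}$ are martingale differences. Lemma 3.4(i), the Cauchy–Schwarz inequality over the classes, and (12) give
$$\|T_n\|_2\le C\mathsf L^{2d+1}\tau(u)^{1/2}\sum_{i\ge0}(2^in)^{1/2}\,2^{-i(1/2+\delta)}.$$
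The series is at most $Cn^{1/2}$. ∎

**Lemma 3.7.** *Let $1\le r<1/\theta$, let $\Gamma_n\subset\mathbb R$ be countable, and put $Q_n^*:=\sup_{x\in\Gamma_n}\phi(x)|Q_{n,1}(x)|$. Then $\|Q_n^*\|_r\le Cb_n$. Under (T), $\|Q_n^*\|_r=o(b_n)$.*

*Proof.* Write $F_{-k}:=F_{\mathbb N_0\setminus\{k\}}$ and
$$h_k(x,e):=F_{-k}(x-a_ke)-F(x)+a_keF'(x).$$
Then $\mathbb Eh_k(x,\varepsilon_0)=0$ and $Q_{n,1}(x)=\sum_k\sum_{t=1}^nh_k(x,\varepsilon_{t-k})$. For $M\ge1$,
$$\int_{-M}^M|\partial_eh_k(x,e)|\,\mathrm de=\int_{|y|\le|a_k|M}|F_{-k}'(x-y)-F'(x)|\,\mathrm dy\le C\psi_{\langle x\rangle}(|a_k|M).\tag{13}$$
Indeed, if $|a_k|M\le\langle x\rangle/(2d)$, this follows from Lemma 3.3(iii). Otherwise it follows from $\int F_{-k}'=1$ and Lemma 3.3(i).

Let $B_k(e):=\sum_{t=1}^n(\mathbf 1\{\varepsilon_{t-k}\le e\}-G(e))$ and $B_{k,u}:=\sup_{e\in J_u}|B_k(e)|$. Integration by parts gives
$$\sum_{t=1}^nh_k(x,\varepsilon_{t-k})=-\int\partial_eh_k(x,e)B_k(e)\,\mathrm de.$$
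Since $\phi\tau$ is bounded, (13) implies
$$\phi(x)|Q_{n,1}(x)|\le C\sum_{u\in\mathbb U}\sum_k\Big(\omega(2|a_k|u)+\phi(x)\mathbf 1\{4d|a_k|u>\langle x\rangle\}\Big)B_{k,u}.$$

For fixed $x$ and $u$, at most $N(4du/\langle x\rangle)\le\Psi(4du)/\phi(x)$ of the indicators are non-zero. By (7), the corresponding indices satisfy $k\le C\Psi(4du)/\phi(x)$. Treating $k\le n$ and $k>n$ separately, we obtain
$$Q_n^*\le C\sum_{u\in\mathbb U}\Big[\sum_k\omega(2|a_k|u)B_{k,u}+\Psi(4du)\Big(\max_{k\le n}B_{k,u}+\sum_{n<k\le C\Psi(4du)}\frac{B_{k,u}}k\Big)\Big].\tag{14}$$

Let $\pi_u:=\mathbb P[\langle\varepsilon_0\rangle\ge u]$ and $B_u^*:=\max_{k\le n}B_{k,u}$. For $e\ge u\ge2$ we may work with the indicators $\mathbf 1\{\varepsilon_s>e\}$. Then only innovations with $\langle\varepsilon_s\rangle\ge u$ are counted, so $\mathbb EB_u^*\le Cn\pi_u$.

Next, $B_u^*$ is at most twice the maximal partial sum, in the sup-norm on $J_u$, of the $2n$ i.i.d. centered indicator functions with $1-n\le s\le n$. Apply Doob's inequality, symmetrize, and apply Doob's inequality again along the ordered sample. This gives $\mathbb E(B_u^*)^2\le Cn\pi_u$. By interpolation,
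$$\|B_u^*\|_r\le C\big((n\pi_u)^{1/2}\wedge(n\pi_u)^{1/r}\big).$$
By stationarity, every $B_{k,u}$ satisfies the same bound.

Since $\Psi(4du)\le C/\tau(u)=Cn/n_u$, the sum of the coefficients $1/k$ in (14) is at most $C+\log^+(1/n_u)$. Put $\kappa_u:=1\wedge(\pi_u/\tau(u))$. Lemmas 2.1 and 3.2(ii), (iv) give, for some $\delta>0$,
$$\|Q_n^*\|_r\le C\sum_{u\in\mathbb U}(1+\Psi(u))\Big(1+\log^+\frac1{n_u}\Big)\kappa_u^{1/2}\big(n_u^{1/2}\wedge n_u^{1/r}\big)\le Cb_n\sum_{u\in\mathbb U}\kappa_u^{1/2}(n_u\wedge n_u^{-1})^\delta.$$
Here we used $\frac12<\theta<1/r$. Both claims now follow from Lemma 3.2(iii), (iv). ∎

### 3.4. Sufficiency

**Lemma 3.8.** *Under (B), the sequence $\|R_n\|_\phi/b_n$ is bounded in $L^{r_0}$ for some $r_0>1$. Under (T), it tends to $0$ in $L^1$.*

*Proof.* Put $\xi_u:=\sup_{J_u}\phi|R_n|$ and $\bar Y_n:=n^{-1}\sum_{j=1}^{d-1}|Y_{n,j}|$. By (8), $\|\bar Y_n\|_2\to0$.

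The set $J_u$ consists of one or two compact intervals. On each of them, the continuous map $x\mapsto(F(x),\dots,F^{(d-1)}(x))$ takes values in a cube of side $C\tau(u)$. Cover this cube by at most $C(1+n_u)^d$ closed cubes of side $1/n$. Let $\Gamma_{n,u}$ consist of the smallest and the largest point of each non-empty preimage. Monotonicity of $\hat F_n$ gives
$$\sup_{J_u}|R_n|\le\max_{\Gamma_{n,u}}|R_n|+1+\bar Y_n.$$
With $\Gamma_n:=\bigcup_{u\in\mathbb U}\Gamma_{n,u}$, it follows that
$$\xi_u\le CQ_n^*+\zeta_u,\qquad\zeta_u:=\phi(2u)\Big(\max_{\Gamma_{n,u}}|R_n-Q_{n,1}|+1+\bar Y_n\Big).$$

Let $r>1/\theta$ be as in Lemma 3.5. By (9) and Lemmas 3.5 and 3.6,
$$\|\zeta_u\|_r\le C\phi(u)(1+n_u)^{1/r}\log^{2d+1}(2+n_u).$$
By Lemma 3.2(ii), there is therefore $\delta>0$ with
$$\|\zeta_u\|_r\le Cb_nn_u^{-\delta}\quad(n_u\ge1),\qquad\|\zeta_u\|_r\le Cb_nn_u^{-1}\quad(n_u\le1).\tag{15}$$

We also have a direct bound. Let $\kappa_u':=\mathbb P[\langle X_0\rangle\ge u]/\tau(u)$. Counting the observations with $\langle X_t\rangle\ge u$ and using Lemma 3.3(i), we get $\mathbb E\xi_u\le C\phi(u)n_u(\kappa_u'+\mathbb E\bar Y_n)$. Decrease $\delta$ so that $\theta+2\delta\le1$. Then, for each $K\ge1$,
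$$\mathbb E\xi_u\le C_Kb_n(\kappa_u'+\mathbb E\bar Y_n)(n_u\wedge n_u^{-1})^\delta\qquad(n_u\le K).\tag{16}$$
Now use
$$\|R_n\|_\phi\le CQ_n^*+\sum_{u\in\mathbb U:\,n_u>K}\zeta_u+\sum_{u\in\mathbb U:\,n_u\le K}\xi_u.\tag{17}$$

Assume (T). The first and third terms have expectation $o(b_n)$, by Lemma 3.7, (16) and Lemma 3.2(iii), (iv). The second has expectation at most $Cb_nK^{-\delta/2}$, by (15) and Lemma 3.2(iii). Letting $n\to\infty$ and then $K\to\infty$ proves the second claim.

Under (B), take $K=1$ and fix $r_1\in(1,1/\theta)$. The first two terms of (17) are $O(b_n)$ in $L^{r_1}$. For $n_u\le1$, (16) gives $\|\xi_u\|_1\le Cb_nn_u^\delta$, while (15) and Lemma 3.7 give $\|\xi_u\|_{r_1}\le Cb_nn_u^{-1}$. By interpolation, $\|\xi_u\|_{r_0}\le Cb_nn_u^{\delta/2}$ for $r_0>1$ close enough to $1$. Summing over $u$ proves the first claim. ∎

*Proof of the upper bounds in Theorem 3.1.* Under (B), $\|F^{(j)}\|_\phi<\infty$ for $j\ge1$, by Lemmas 3.3(i) and 3.2(ii). By (8) and assumption (b),
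$$\mathbb E\|R_{n,p}-R_n\|_\phi\le C\sum_{p<j<d}\|Y_{n,j}\|_2=o(b_n).$$
So Lemma 3.8 gives (i) ⇒ (ii) and the last assertion of the theorem. ∎

### 3.5. Necessity

Let $\mathcal L$ be the linear span of $F',\dots,F^{(d-1)}$, and put $[f]:=\inf_{l\in\mathcal L}\|f-l\|_\phi$. With $h_k$ as in the proof of Lemma 3.7, define $\eta_{m,e}:=\sum_{k=0}^mh_k(\cdot,e)$. The next lemma shows that no element of $\mathcal L$ can absorb the effect of one large innovation.

**Lemma 3.9.** *Assume (B). Along any sequence of pairs $(m,e)$ with $|e|\to\infty$ and $m/\Psi(e)\to\infty$, we have $\liminf\,[\eta_{m,e}]/\Psi(e)>0$.*

*Proof.* Abbreviate $\eta:=\eta_{m,e}$ and $N_e:=N(|e|)$. From (13) and $\mathbb Eh_k(x,\varepsilon_0)=0$ we get, for $|e|\ge1$,
$$|h_k(x,e)|\le C\psi_{\langle x\rangle}(|a_ke|)+C\,\mathbb E\psi_{\langle x\rangle}(|a_k|z_0).$$
By (10) and Lemma 3.2(iv), the expectations sum over $k$ to at most $C\tau(\langle x\rangle)$. In particular, $\|\eta\|_\infty\le CN_e$ for large $|e|$.

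Let $x\ge x_0:=2d\vee(2\sum_ka_k^2)^{1/2}$. By the same bound, the indices with $|a_ke|\le1$ contribute at most $C\tau(x)N_e$ to $|\eta(\pm x)|$. For $|a_ke|>1$, Chebyshev's inequality and Lemmas 3.2(iv) and 3.3(i) give
$$\begin{aligned}h_k(-x,e)-h_k(x,e)&=\mathbb P[|X^{\mathbb N_0\setminus\{k\}}+a_ke|>x]-\mathbb P[|X_0|>x]+a_ke\,(F'(-x)-F'(x))\\&\ge\tfrac12\mathbf 1\{|a_ke|\ge2x\}-C\tau(x)\omega(|a_ke|).\end{aligned}$$
By (7), all these indices are eventually at most $m$. Hence
$$\eta(-x)-\eta(x)\ge\tfrac12N\big(|e|/(2x)\big)-C\tau(x)N_e\qquad(x\ge x_0).\tag{18}$$

Suppose that along a subsequence $\|\eta-l\|_\phi=o(\Psi(e))$ for suitable $l\in\mathcal L$. Then $\|l\|_\infty\le CN_e+o(\Psi(e))$. By Lemma 3.3(i) and the equivalence of norms on the finite-dimensional space $\mathcal L$, we have $|l(x)|\le C\|l\|_\infty\tau(|x|)$. Since $\phi\tau$ is bounded, (18) yields
$$\phi(x)N\big(|e|/(2x)\big)\le C\phi(x)\tau(x)N_e+o(\Psi(e))\qquad\text{uniformly in }x\ge x_0.\tag{19}$$

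For fixed $x$, we have $N(|e|/(2x))/N_e\to(2x)^{-1/\beta}$, whereas $\tau(x)\le Cx^{-\alpha}$ with $\alpha>1/\beta$. Applying (19) at one sufficiently large fixed $x$ thus gives $N_e=o(\Psi(e))$.

Inserting this into (19) and using the doubling property of $\phi$, we get $\sup_{x\ge2x_0}\phi(x)N(|e|/x)=o(\Psi(e))$. The supremum over $1\le x\le2x_0$ is at most $CN_e=o(\Psi(e))$. This contradicts the definition (5) of $\Psi$. ∎

*Proof of (iii) ⇒ (i) in Theorem 3.1.* Assertion (iii) implies that $W_n:=[n(\hat F_n-F)]$ is $o_{\mathbb P}(b_n)$.

*Step 1: (iii) and (B) imply (T).* Since $W_n\le\|R_n\|_\phi$, Lemma 3.8 shows that $W_n/b_n\to0$ in $L^r$ for some $r>1$. Fix $K>1$, and put
$$E_n:=\{e:b_n<\Psi(e)\le Kb_n\},\qquad M_n:=\#\{1\le v\le n/2:\varepsilon_v\in E_n\}.$$
The variable $M_n$ is binomial with bounded mean, so each of its moments is bounded. Hölder's inequality gives $\mathbb E[M_nW_n]=o(b_n)$.

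For $1\le v\le n$, the function $\mathbb E[n(\hat F_n-F)\mid\varepsilon_v=e]$ differs from $\eta_{n-v,e}$ by a multiple of $F'$. Jensen's inequality for the seminorm $[\,\cdot\,]$ gives $\mathbb E[W_n\mid\varepsilon_v=e]\ge[\eta_{n-v,e}]$. Since $b_n\to\infty$ and $b_n=o(n)$, Lemma 3.9 provides $c>0$ such that, for large $n$,
$$\mathbb E[M_nW_n]\ge c\,b_n\lfloor n/2\rfloor\,\mathbb P[\varepsilon_0\in E_n].$$
Hence $n\mathbb P[\varepsilon_0\in E_n]\to0$. By (B) and regular variation, $\limsup_nn\mathbb P[\Psi(\varepsilon_0)>Kb_n]\le CK^{-1/\theta}$. Letting $K\to\infty$ gives (T).

It remains to show that (iii) implies (B). Put
$$q_n:=\inf\{y\ge0:\mathbb P[\Psi(\varepsilon_0)>y]\le1/n\},\qquad\varrho:=\limsup_n\frac{\log(1+q_n)}{\log n}.$$
Since $b_{\lfloor cn\rfloor}\sim c^\theta b_n$, condition (B) is equivalent to $q_n=O(b_n)$, and (T) is equivalent to $q_n=o(b_n)$.

*Step 2: (iii) and $\varrho<1$ imply (B).* We use Valiron's theorem on proximate orders; see Levin [11, Chapter I, Theorem 16]. It says that for any positive sequence $(f_n)$ with $\limsup\log f_n/\log n=\varrho\in(0,\infty)$, there is a regularly varying sequence $(f_n^*)$ of index $\varrho$ with $\limsup f_n/f_n^*=1$.

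Suppose that $\limsup q_n/b_n=\infty$, so that $\varrho\ge\theta$. Put $f_n:=q_n$ if $q_n\ge b_n$, and $f_n:=1$ otherwise. Then $\limsup\log f_n/\log n=\varrho$. The sequence $\tilde b_n:=b_n+f_n^*$ varies regularly with index $\varrho\in(\frac12,1)$, and $q_n\le b_n+f_n=O(\tilde b_n)$.

Assertion (iii) also holds for $(\tilde b_n)$. Step 1, applied to this sequence, gives $q_n=o(\tilde b_n)$. But along a subsequence with $f_n\sim f_n^*$, we eventually have $q_n=f_n\ge b_n$, and hence $q_n\ge\tilde b_n/3$. This is a contradiction.

*Step 3: (iii) implies $\varrho<1$.* For $s\in[0,1]$, the function $\phi^s$ is a weight function for which (iii) holds as well. Denote the associated quantities by $\Psi_s$, $q_n(s)$ and $\varrho(s)$. By Step 2, $\varrho(s)$ never lies in $(\theta,1)$.

We have $\phi(x)\le C\langle x\rangle^\Lambda$ for some $\Lambda$, and only $x\le a^*|e|$ contributes in (5). So, for $s<s'$,
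$$\Psi_s(e)\le\Psi_{s'}(e)\le C\langle e\rangle^{\Lambda(s'-s)}\Psi_s(e).$$
Since $\mathbb P[|\varepsilon_0|>\sqrt{2n}]\le1/(2n)$, it follows that
$$q_n(s)\le q_n(s')\le Cn^{\Lambda(s'-s)/2}q_{2n}(s).$$
Moreover, $q_n(0)\le N(\sqrt n)$. Thus $\varrho(\cdot)$ is continuous and $\varrho(0)\le1/(2\beta)<1$. As it omits $(\theta,1)$, we conclude that $\varrho(1)\le\theta<1$. ∎

## 4. The use of expansion (2) for non-central limit theorems

Let $\mathbb D_\phi$ be the space of càdlàg functions $f$ with $\|f\|_\phi<\infty$. As in [4], it carries the norm $\|\cdot\|_\phi$ and the $\sigma$-algebra generated by the coordinate projections. Convergence in distribution is meant in the sense of Pollard [15], and includes that all processes involved have paths in $\mathbb D_\phi$.

Let $p\in\mathbb N$ satisfy $p(2\beta-1)<1$, that is, $H_p>\frac12$. By Bai and Taqqu [2, Proposition 2.1 and Theorem 3.4], our standing assumptions imply
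$$(Y_{n,j}/\sigma_{n,j})_{j=1,\dots,p}\xrightarrow{\ \mathsf d\ }(Z_j)_{j=1,\dots,p},\tag{20}$$
where, with one Gaussian white noise $W$ common to all $j$,
$$Z_j:=\int_{u_1<\dots<u_j<1}\Big\{\int_0^1\mathbf 1\{v>u_j\}\prod_{i=1}^j(v-u_i)^{-\beta}\,\mathrm dv\Big\}W(\mathrm du_1)\cdots W(\mathrm du_j).$$

The Appell polynomials $A_{j;F}$ are defined by $A_{0;F}=1$ and, for $j\ge1$, by $A_{j;F}'=jA_{j-1;F}$ and $\int A_{j;F}\,\mathrm dF=0$. If $\mathbb E|\varepsilon_0|^{p-1}<\infty$, put
$$\mathcal E_{n,p-1}:=\hat F_n-\sum_{j=0}^{p-1}\frac{(-1)^j}{j!}F^{(j)}\,\frac1n\sum_{t=1}^nA_{j;F}(X_t).$$
Up to normalizing constants, $\mathcal E_{n,p-1}$ and $Z_p$ are the objects in [4, Theorem 4.1]. The factors $1/j!$, which are not displayed there, are needed with this normalization of $A_{j;F}$.

**Theorem 4.1.** *Let $\phi$ be a weight function, and let $p\in\mathbb N$ satisfy $p(2\beta-1)<1$. Then the following assertions hold:*

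(i) *The convergence (3) holds in $\mathbb D_\phi$ if and only if (T$_p$) holds, that is, if and only if $n\,\mathbb P[\Psi(\varepsilon_0)>\sigma_{n,p}]\to0$.*

(ii) *If (T$_p$) holds and*
$$n\,\mathbb P[|\varepsilon_0|^{p-1}>\sigma_{n,p}]\longrightarrow0,\tag{21}$$
*then $\mathbb E|\varepsilon_0|^{p-1}<\infty$ and*
$$n^{p(\beta-1/2)}\ell(n)^{-p}\,\mathcal E_{n,p-1}\xrightarrow{\ \mathsf d\ }(-1)^pF^{(p)}Z_p\qquad\text{in }\mathbb D_\phi.\tag{22}$$
*Conversely, $\mathbb E|\varepsilon_0|^{p-1}<\infty$ and (22) imply (T$_p$). They also imply (21) if $\sum_ka_k^j\ne0$ for $2\le j\le p-1$, for instance if all $a_k\ge0$.*

**Remark 4.2.** (i) For $\phi=\phi_\lambda$, the moment assumption of [4, Theorem 4.1] implies (T$_p$) and (21), because $\lambda^*/H_p<4+2\lambda$ and $(p-1)/H_p<2p$.

(ii) The conjecture in [4, Remark 4.2(ii)] is that (3) holds for $\phi_\lambda$ and smooth $G$ whenever $\mathbb E|\varepsilon_0|^{2+2\lambda}<\infty$. Since $\lambda/H_p<2+2\lambda$, Example 2.2 shows that the conjecture is **true if $(2+2\lambda)\beta H_p>1$**, even without smoothness. This covers $p=1$, and it covers every $p$ when $\lambda\ge1$.

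The conjecture is **false if $(2+2\lambda)\beta H_p<1$**. Indeed, take a standardized Student law with $\nu$ degrees of freedom, where $2+2\lambda<\nu<1/(\beta H_p)$. It satisfies the smoothness assumption of [4] and has $2+2\lambda$ moments, but it violates (T$_p$). This case includes $\lambda=0$ for every $p\ge2$, since then $2\beta H_p\le4\beta(1-\beta)<1$. For $\lambda=0$ and $p=2,3$, the failure is already indicated by the stable limits of Surgailis [18].

On the boundary, (T$_p$) still decides the matter. For constant $\ell$, the conjecture holds there by (4).

For part (ii) of the theorem, we compare Appell polynomials with multilinear forms. For $m\ge2$ with $\mathbb E|\varepsilon_0|^m<\infty$, put
$$\Theta_{n,m}:=\frac1{m!}\sum_{t=1}^nA_{m;F}(X_t)-Y_{n,m},\qquad P_{n,m}:=\frac1{m!}\sum_{t=1}^n\sum_{k\ge0}a_k^mA_{m;G}(\varepsilon_{t-k}).$$

**Lemma 4.3.** (i) *If $1\le r\le2$ and $\mathbb E|\varepsilon_0|^{(m-1)r}<\infty$, then $\|\Theta_{n,m}-P_{n,m}\|_r\le Cn^{1/r}$.*

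(ii) *Let $(b_n)$ be as in Theorem 3.1(a). If $n\mathbb P[|\varepsilon_0|^m>b_n]\to0$, then $P_{n,m}=o_{\mathbb P}(b_n)$. The converse holds if $\sum_ka_k^m\ne0$.*

*Proof.* (i) The multinomial formula for Appell polynomials (Avram and Taqqu [1]) reads
$$\frac{A_{m;F}(X_t)}{m!}=\sum_{(q_s)}\prod_s\frac{a_{t-s}^{q_s}A_{q_s;G}(\varepsilon_s)}{q_s!},$$
where $(q_s)$ runs through the families of non-negative integers with sum $m$. The sum over the families supported in $[-K,\infty)$ is the conditional expectation given $(\varepsilon_s)_{s\ge-K}$, and it converges in $L^1$ as $K\to\infty$. So it suffices to bound these finite sums uniformly in $K$.

The families with all $q_s\le1$ produce $Y_{n,m}$, and those with one $q_s=m$ produce $P_{n,m}$. Every other family has exponents $q_1,\dots,q_l\in[2,m-1]$ at distinct sites $\mathbf v=(v_1,\dots,v_l)$, with $l\ge1$, and exponent $1$ on a further set $S'$. There are finitely many choices of $(q_1,\dots,q_l)$. Fix one, and put $c_{t,\mathbf v}:=\prod_i|a_{t-v_i}|^{q_i}$.

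By Lemma 3.4(iv), the $r$th moment of the corresponding sum is at most $C\,\mathbb E(\sum_{\mathbf v}\Xi_{\mathbf v})^{r/2}$, where
$$\Xi_{\mathbf v}:=\prod_iz_{v_i}^{2q_i}\sum_{S'}\Big(\sum_{t=1}^nc_{t,\mathbf v}\prod_{s\in S'}|a_{t-s}|z_s\Big)^2.$$
Since $\rho$ is bounded,
$$\mathbb E[\Xi_{\mathbf v}\mid z_{v_1},\dots,z_{v_l}]\le C\prod_iz_{v_i}^{2q_i}\Big(\sum_{t=1}^nc_{t,\mathbf v}\Big)^2.$$
By subadditivity and concavity, as in Lemma 3.5, the moment is at most $C\sum_{\mathbf v}(\sum_tc_{t,\mathbf v})^r$. This is at most $Cn$, because $\sum_tc_{t,\mathbf v}\le C$ and $\sum_{\mathbf v}c_{t,\mathbf v}\le C$.

(ii) Let $\zeta_s:=A_{m;G}(\varepsilon_s)$. Since $A_{m;G}$ is monic of degree $m$, the tail condition is equivalent to $\mathbb P[|\zeta_0|>y]=o(1/b^\leftarrow(y))$. The function $1/b^\leftarrow$ varies regularly with index $-1/\theta\in(-2,-1)$. Truncation and Karamata's theorem give
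$$\mathbb E\Big|\sum_{t=1}^n\zeta_t\Big|\le\big(n\,\mathbb E[\zeta_0^2;|\zeta_0|\le b_n]\big)^{1/2}+2n\,\mathbb E[|\zeta_0|;|\zeta_0|>b_n]=o(b_n).$$
As $\sum_k|a_k|^m<\infty$, we get $\mathbb E|P_{n,m}|=o(b_n)$.

Conversely, write $P_{n,m}=\sum_sw_{n,s}\zeta_s$. If $\sum_ka_k^m\ne0$, then $|w_{n,s}|\ge c>0$ for $1\le s\le n/2$ and large $n$. Let $\zeta_s':=A_{m;G}(\varepsilon_s')$. Symmetrization and Lévy's inequality show that $\max_{1\le s\le n/2}|\zeta_s-\zeta_s'|=o_{\mathbb P}(b_n)$. Thus $n\mathbb P[|\zeta_0-\zeta_0'|>\delta b_n]\to0$ for every $\delta>0$, and the tail condition follows. ∎

*Proof of Theorem 4.1.* We apply Theorem 3.1 with $b_n=\sigma_{n,p}$ and $\theta=H_p$.

(i) Under (T$_p$), we have $F^{(p)}\in\mathbb D_\phi$ and
$$\|R_{n,p-1}-(-1)^pY_{n,p}F^{(p)}\|_\phi=o_{\mathbb P}(\sigma_{n,p}).\tag{23}$$
So (3) follows from (20) and Slutsky's lemma.

Conversely, the functional
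$$f\mapsto1\wedge\inf_{c\in\mathbb Q}\|f-cF^{(p)}\|_\phi\tag{24}$$
is bounded, continuous and measurable, and it vanishes at the limit in (3). Hence (3) implies assertion (iii) of Theorem 3.1, and therefore (T$_p$).

(ii) We have
$$n\mathcal E_{n,p-1}=R_{n,p-1}-\sum_{m=2}^{p-1}(-1)^m\Theta_{n,m}F^{(m)}.$$
Condition (21) implies $\mathbb E|\varepsilon_0|^{(p-1)s}<\infty$ for all $0<s<1/H_p$. For $2\le m\le p-1$, Lemma 4.3(i) therefore applies with some $r>1/H_p$. Together with Lemma 4.3(ii), it gives $\Theta_{n,m}=o_{\mathbb P}(\sigma_{n,p})$. Now (22) follows from part (i).

Conversely, assume (22). Applying (24) gives (T$_p$) as before. By (23), the distance of $\sum_m(-1)^m\Theta_{n,m}F^{(m)}$ from the line spanned by $F^{(p)}$ is then $o_{\mathbb P}(\sigma_{n,p})$. The functions $F',\dots,F^{(p)}$ are linearly independent, by Fourier inversion and because the characteristic function of $X_0$ does not vanish near $0$. Hence $\Theta_{n,m}=o_{\mathbb P}(\sigma_{n,p})$ for $2\le m\le p-1$.

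Under the assumption on the sums $\sum_ka_k^j$, we show by induction that $n\mathbb P[|\varepsilon_0|^m>\sigma_{n,p}]\to0$ for $m\le p-1$. For $m\le1$ this follows from the finite variance. Assume it for $m-1$.

Then Lemma 4.3(i) applies with every $1\le r<1/H_p$, so $P_{n,m}=o_{\mathbb P}(n^{H_p+\delta})$ for all $\delta>0$. By Lemma 4.3(ii), $\mathbb E|\varepsilon_0|^{ms}<\infty$ for all $0<s<1/H_p$. Consequently Lemma 4.3(i) applies even with some $r>1/H_p$, and $P_{n,m}=o_{\mathbb P}(\sigma_{n,p})$. A second use of Lemma 4.3(ii) completes the induction. ∎

We finally consider $V_g(F):=\iint g\,\mathrm dF\,\mathrm dF$ and the $V$-statistic $V_g(\hat F_n)$. Put $\iota(x,s):=\mathbf 1\{s\le x\}-\mathbf 1\{s\le0\}$. Let $\mathcal G_\phi$ be the class of kernels
$$g(x_1,x_2)=g(0,0)+\sum_{i=1}^2\int\iota(x_i,s)\,\mathrm d\mu_i(s)+\iint\iota(x_1,s_1)\iota(x_2,s_2)\,\mathrm d\mu(s_1,s_2),$$
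where $\mu_1,\mu_2,\mu$ are signed Radon measures such that $1/\phi$ is $|\mu_i|$-integrable and $1/(\phi(s_1)\phi(s_2))$ is $|\mu|$-integrable. Thus $\mu$ is the measure generated by $g$, and $\mu_1,\mu_2$ are generated by its sections through the origin.

For this class, the representation of [4, Theorem 3.3] needs no separate conditions on boundary terms. Put $e_F(s):=\mathbf 1\{s>0\}-F(s-)$ and
$$\Phi_1(f):=-\sum_{i=1}^2\int f(s-)\,\mathrm d\mu_i-\iint\big(f(s_1-)e_F(s_2)+e_F(s_1)f(s_2-)\big)\,\mathrm d\mu,$$
$$\Phi_2(f,h):=\iint f(s_1-)h(s_2-)\,\mathrm d\mu.$$
Since $|\iota(x,s)|\le\phi(x)/\phi(s)$ and $e_F(s)=\int\iota(x,s)\,\mathrm dF(x)$, Fubini's theorem applies whenever $\int\phi\,\mathrm dF<\infty$. In that case $\Phi_1$ and $\Phi_2$ are bounded on $\mathbb D_\phi$, and
$$V_g(\hat F_n)-V_g(F)=\Phi_1(\hat F_n-F)+\Phi_2(\hat F_n-F,\hat F_n-F).\tag{25}$$
For $i,j\ge1$, set $\gamma_j:=(-1)^j\Phi_1(F^{(j)})$ and $\gamma_{i,j}:=(-1)^{i+j}\Phi_2(F^{(i)},F^{(j)})$.

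**Corollary 4.4.** *Assume that $p(2\beta-1)<1$, that (T$_p$) holds, and that $g\in\mathcal G_\phi$.*

(i) *We have*
$$\frac n{\sigma_{n,p}}\Big(V_g(\hat F_n)-V_g(F)-\sum_{j<p}\gamma_j\frac{Y_{n,j}}n-\sum_{i+j<p}\gamma_{i,j}\frac{Y_{n,i}Y_{n,j}}{n^2}\Big)\xrightarrow{\ \mathsf d\ }\gamma_pZ_p+\sum_{i+j=p}\gamma_{i,j}Z_iZ_j.$$

(ii) *Let $1\le q,r\le p$. Suppose that $\Phi_1=0$, that $\Phi_2(F^{(i)},\cdot)=0$ for $1\le i<q$, and that $\Phi_2(\cdot,F^{(j)})=0$ for $1\le j<r$. Then*
$$\frac n{\sigma_{n,q+r}}\big(V_g(\hat F_n)-V_g(F)\big)\xrightarrow{\ \mathsf d\ }\gamma_{q,r}Z_qZ_r.$$

*If $\mathbb E|g(X_0,X_0)|<\infty$, both assertions also hold with the $U$-statistic $U_{g,n}$ in place of $V_g(\hat F_n)$.*

*Proof.* By Lemma 3.2, $\int\phi\,\mathrm dF\le C\sum_{u\in\mathbb U}\phi(u)\tau(u)<\infty$, so (25) holds. Note that $\sigma_{n,i}\sigma_{n,j}=n\sigma_{n,i+j}$.

For (i), insert (2) into (25), and use $\|R_{n,p}\|_\phi=o_{\mathbb P}(\sigma_{n,p})$ together with (20). In (ii), the right-hand side of (25) equals $n^{-2}\Phi_2(R_{n,q-1},R_{n,r-1})$. Since (T$_p$) implies (T$_q$) and (T$_r$), the claim follows from (23) and (20).

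Finally, $U_{g,n}-V_g(\hat F_n)=O_{\mathbb P}(1/n)$, and $\sigma_{n,k}\to\infty$ for $k\le2p$. ∎

**Example 4.5 (Gini's mean difference).** Let $g(x_1,x_2)=|x_1-x_2|$ and $\beta<\frac34$. Since
$$|x_1-x_2|=|x_1|+|x_2|-2\int\iota(x_1,s)\iota(x_2,s)\,\mathrm ds,$$
we have $g\in\mathcal G_{\phi_\lambda}$ for every $\lambda>1$. Moreover, $\Phi_1(f)=-2\int f\,(2F-1)\,\mathrm ds$ and $\Phi_2(f,h)=-2\int fh\,\mathrm ds$. Hence
$$\gamma_1=0,\qquad\gamma_2=4\int(F')^2\,\mathrm ds,\qquad\gamma_{1,1}=-2\int(F')^2\,\mathrm ds.$$

Choose $\lambda\in(1,1/\beta)$. By Example 2.2, (T$_2$) holds as soon as $\varepsilon_0$ has a moment of some order above $1/(2\beta(1-\beta))$. This threshold lies between $2$ and $8/3$. Corollary 4.4(i) then gives
$$n^{2\beta-1}\ell(n)^{-2}\big(V_g(\hat F_n)-V_g(F)\big)\xrightarrow{\ \mathsf d\ }2\,(2Z_2-Z_1^2)\int(F')^2\,\mathrm ds,$$
also for discrete innovations. An application of [4, Corollary 4.3] to this kernel requires a smooth innovation density and more than six moments.
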